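# The Cost of Structure in Random-Phase Projections Built on Block Designs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Basis Pursuit (BP) for real k-sparse signals of length n sensed through m complex samples. The projection matrix is the incidence matrix of a balanced incomplete block design with block size K, whose ones are replaced by independent phases, uniform on the unit circle. We prove that every sufficiently large design with $n/K\le(2-\varepsilon)m$ recovers each fixed signal, with high probability, up to the threshold of a Gaussian matrix with $2m-n/K-o(m)$ real rows. Under the same condition it recovers all signals simultaneously up to the optimal order of sparsity $m/\ln(en/m)$. The loss of $n/K$ rows is attained by explicit designs, for every limiting value of $n/(Km)$ in $(0,2)$. For the lines of a three-dimensional finite projective space, the worst-support threshold is asymptotically one half of the Gaussian one, whereas every real-valued matrix on the same pattern fails at sparsity $O(m^{2/3})$.**

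***Index Terms*—Compressed Sensing, CRISP, Basis Pursuit, Block Designs**

## I. Introduction

In Compressed Sensing, a vector $x\in\mathbb R^n$ with $k$ non-zero coefficients is to be recovered from the samples $y=Px$. The standard convex decoder is Basis Pursuit [2]:

$$\min\|\hat x\|_1:\quad \hat x\in\mathbb R^n,\ P\hat x=y. \tag{1}$$

We say that BP *recovers* $x$ if $x$ is the unique solution of (1). For a Gaussian matrix, the number of real rows needed for a fixed signal is asymptotically [3]-[5]

$$\delta(k,n)=\inf_{t>0}\{k(1+t^2)+(n-k)M(t)\},\qquad M(t)=E(|h|-t)_+^2, \tag{2}$$

where $h$ is standard normal.

Abdolhosseini Moghadam and Radha [1] introduced Complex Randomness-in-Structured Projection (CRISP) matrices. These sense a real signal through a sparse binary pattern filled with random phases, and the preferred pattern in [1] is a Balanced Incomplete Block Design (BIBD). There the phases serve as labels for a peeling decoder, and BP appears only as a competitor, run on Gaussian matrices. We ask what BP achieves on the CRISP matrix itself. Its $m$ complex samples are $2m$ real equations. How many Gaussian equations are they worth?

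Existing results do not settle this. For matrices built from designs and related incidence structures, the worst-case guarantees of [6]-[8] stop at sparsity $O(\sqrt m)$, although the experiments in [7][8] are much more favorable. Lossless expanders attain the optimal order [9], but a design may contain a large set of blocks that covers no more points than it has blocks. The Gaussian threshold is known for dense matrices with independent entries [10][11]. Chen et al. [12] recently extended it to many structured matrices, including Steiner frames, when $m/n$ tends to a positive constant and the support and signs are uniformly random. Random supports avoid the sub-designs that make our question difficult.

In this paper, we show that the structure costs at most $n/K$ real equations, asymptotically. For every large BIBD and every fixed signal, BP succeeds with high probability over the phases if

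$$\delta(k,n)+n/K\le(2-\varepsilon)m. \tag{3}$$

Section II proves this, together with a simultaneous guarantee of optimal order when $n/K\le(2-\varepsilon)m$. Section III shows that the term $n/K$ and the constant $2$ cannot be improved in general. Section IV concludes the paper. The hypothesis forces large blocks, $K\ge(m/2)^{1/3}$, so our results complement the peeling analysis of [1], which treats constant $K$.

The proof uses Gordon's comparison inequality [13], as [4] does. The Gaussian process of a matrix with a variance profile was studied by van Handel [14]. We also use the Lindeberg method [11][15], Maurey's sampling argument, and a passage between scales in the spirit of [16]. The main new step is a choice of row weights (Lemma 2) that turns the second singular value of the design into the exact loss in (3).

## II. Projection Matrices Built on Designs

### A. The Projection Matrices

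Let $p$ be the $m\times n$ incidence matrix of a BIBD [17]. Each column (block) has $K$ ones, where $2\le K<m$. Any two rows (points) share $\lambda\ge1$ ones, and each row has $r=\lambda(m-1)/(K-1)=nK/m$ ones. Repeated blocks are allowed. The matrix $P$ is obtained by replacing the ones of $p$ by independent numbers, uniform on the whole unit circle.

We identify $\mathbb C$ with $\mathbb R^2$, so all inner products and adjoints are real. Put

$$A=p/K,\qquad \Phi=\sqrt{2/K}\,P,\qquad \theta=\frac{n}{2Km}=\frac r{2K^2},\qquad \ell=\ln n .$$

Thus $\Phi_{ij}=\sqrt{A_{ij}}\,\xi_{ij}$, where $\xi_{ij}$ is uniform on the circle of radius $\sqrt2$ and has identity covariance. The number $(A^Tv)_j$ is the average of $v$ over block $j$. Squares of vectors are taken coordinatewise.

Since $pp^T=(r-\lambda)I+\lambda\mathbf 1\mathbf 1^T$, every $v\in\mathbb R^m$ with mean $\bar v$ satisfies

$$\|A^Tv-\bar v\mathbf 1\|_2^2\le2\theta\,\|v-\bar v\mathbf 1\|_2^2. \tag{4}$$

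We always have $\theta\le1$ below. Then $m/K\le r\le2K^2$, and Fisher's inequality gives $m\le n\le4K^4$. In particular, $\ell$ and

$$\Lambda=e^{\sqrt\ell}$$

are both $K^{o(1)}$. In this section, the constants $c,C>0$ and all $o(\cdot)$ terms depend only on $\varepsilon$, and $m$ is large.

### B. The BP Solver

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c,m_0>0$ such that the following hold for every BIBD with $m\ge m_0$.*

*(a) If (3) holds, then each fixed real $k$-sparse signal is recovered by BP with probability at least $1-1/n$.*

*(b) If $n/K\le(2-\varepsilon)m$, then with probability at least $1-1/n$, BP recovers all real signals with at most $cm/\ln(en/m)$ non-zero coefficients.*

The order in (b) is optimal among all matrices [18]. For $\lambda=1$, its hypothesis is asymptotically $m\le(2-\varepsilon)K^3$.

Since $M(t)\le e^{-t^2/2}$, we have $\delta(k,n)\le2k\ln(n/k)+2k$. Hence, if $n/m\to\infty$ and $\theta$ stays bounded away from $1$, part (a) gives recovery up to

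$$k=(1-\theta-o(1))\,\frac m{\ln(n/m)}. \tag{5}$$

We prove both parts together. For a support $S$ and signs $\sigma$ on $S$, let

$$\Gamma_{S,\sigma}(u)=\langle\sigma,u_S\rangle+\|u_{S^c}\|_1 .$$

By convexity, BP can fail on a signal with this sign pattern only if $\Gamma_{S,\sigma}(u)\le0$ for some non-zero real $u\in\ker\Phi$. We define a functional $\Gamma$ and a scale $s$ in each of two cases.

*Case (a).* Fix $(S,\sigma)$ with $|S|=k\ge1$, assume (3), and let $\Gamma=\Gamma_{S,\sigma}$. Choose $t\in[\sqrt{\varepsilon/8},\sqrt{2\ell}]$ with

$$k(1+t^2)+(n-k)M(t)\le2m(1-\theta-\varepsilon/4), \tag{6}$$

and put $s=m/t^2$. Such a $t$ exists. Raising a near-minimizer of (2) to $\sqrt{\varepsilon/8}$ costs at most $k\varepsilon/8\le\varepsilon m/4$, and lowering one to $\sqrt{2\ell}$ costs at most $1$.

*Case (b).* Assume $2\theta\le2-\varepsilon$. Fix $c_0\in(0,1/100)$ with

$$\sqrt{2-\varepsilon+e^{-1/(2c_0)}}+5c_0^{1/4}\le\sqrt{2-\varepsilon/2}. \tag{7}$$

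For any integer $1\le k\le c_0^2m/\ln(en/m)$, put $s=k/c_0$. Let $\Gamma$ be the minimum of $\Gamma_{S,\sigma}$ over all $(S,\sigma)$ with $|S|=k$.

In both cases $1\le s\le Cm$ and $k\le2s$. Moreover, a set $S$ attaining $\Gamma(u)$ satisfies

$$\|u\|_1\le2\|u_S\|_1+\Gamma(u). \tag{8}$$

### C. The Weight Analysis

For $\omega\ge0$ and $\iota\in\{0,1\}$, define

$$D_1(\omega)=1+\omega,\qquad D_0(\omega)=E(\sqrt\omega|h|-1)_+^2,\qquad f_\iota(\omega)=(1+\omega)D_\iota(\omega).$$

**Lemma 1.** *For $\iota=0,1$, the function $D_\iota(\omega)/(1+\omega)$ is non-decreasing and $\sqrt{f_\iota}$ is 1-Lipschitz.*

Proof. The case $\iota=1$ is immediate. Let $t=\omega^{-1/2}$ and $\pi_t=\Pr(|h|>t)$. Gaussian integration by parts gives

$$D_0'(\omega)=E[(|h|-t)_+|h|]=\pi_t .$$

So $D_0$ is convex with $D_0(0)=0$, which proves the first claim.

Put $a=\sqrt{D_0/(1+\omega)}=\sqrt{M(t)/(1+t^2)}\le1$. Then $(\sqrt{f_0})'=(a+\pi_t/a)/2$. This is at most $1$ exactly when $a\ge\pi_t/(1+\sqrt{1-\pi_t})$.

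By Cauchy–Schwarz, $\pi_t^2\le M(t)b$, where $b=E[h^2;|h|>t]=\pi_t+2t\varphi(t)\le1$ and $\varphi$ is the normal density. It therefore suffices to show

$$b(1+t^2)\le(1+\sqrt{1-\pi_t})^2 .$$

For $t\le1$ this follows from $1-\pi_t\ge0.68t$. For $t>1$ the left side is at most $1+t^2\pi_t+2t^3\varphi(t)\le3$, and the right side exceeds $(1+\sqrt{0.68})^2>3$. ■

We call $Au^2$ the *profile* of $u$. It records how the energy of $u$ is shared among the samples. The next lemma supplies row weights for any given profile. The $h_j$ are independent standard normals.

**Lemma 2.** *In either case, let $w\in[0,\infty)^m$. Let $\mathcal U$ be a finite non-empty set of vectors satisfying*

$$\|u\|_1\ge s/2,\qquad\Gamma(u)\le s/\ell,\qquad\|Au^2-w\|_1\le3s/\ell^2 .$$

*Then there is $v\in[0,\ell]^m$ with $\sum_iv_i\le s$ and*

$$\sqrt2\sum_i\sqrt{w_iv_i}-E\max_{u\in\mathcal U}\sum_j\sqrt{(A^Tv)_j}\,h_ju_j\ge cs. \tag{9}$$

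Proof. Put $\mu=s/m$ and $w_i^+=w_i+\mu/\ell$. For $y_i\ge0$, let

$$v_i=\min(y_i,\ell),\qquad\chi_i=\frac{(1+y_i)^2}{1+v_i}.$$

The map $y_i\mapsto v_i\chi_i^2$ is a continuous increasing bijection of $[0,\infty)$. Hence there are $\gamma>0$ and $y$ with $w_i^+=\gamma^2v_i\chi_i^2$ for all $i$ and $\sum_iy_i=s$. Define

$$Q=\sum_iv_i\chi_i,\qquad Q'=\sum_iy_i(1+y_i)=m\mu(1+\mu)+\|y-\mu\mathbf 1\|_2^2 .$$

Then $Q\le Q'\le(1+1/\ell)Q$. Since $\sum_i\sqrt{w_i^+v_i}=\gamma Q$, we have

$$\sum_i\sqrt{w_iv_i}\ge\gamma Q-s/\sqrt\ell. \tag{10}$$

Also $1\le\chi_i\le(1+y_i)^2$, so Jensen's inequality gives

$$\gamma^2Q=\sum_iw_i^+/\chi_i\ge\frac{s}{\ell(1+\mu)^2}.$$

Let $H_j$ be the harmonic mean of $\chi$ over block $j$. For $u\in\mathcal U$ it follows that

$$\sum_j\frac{u_j^2}{H_j}=\sum_i\frac{(Au^2)_i}{\chi_i}\le\gamma^2Q+\frac{3s}{\ell^2}=(1+o(1))\gamma^2Q. \tag{11}$$

Write $\omega=A^Tv$ and $\omega'=A^Ty$, so that $\omega\le\omega'$. We claim that

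$$H_jD_\iota(\omega_j)\le f_\iota(\omega'_j). \tag{12}$$

On block $j$, let $b_i=1+y_i$, with average $\bar b=1+\omega_j'$. The function $\psi(b)=\min(1,(1+\ell)/b)\,(1+\bar b/b)$ is decreasing. Averaging over the block,

$$\frac1{H_j}-\frac{1+\omega_j}{\bar b^2}=\frac{\operatorname{avg}[(\bar b-b_i)\psi(b_i)]}{\bar b^2}\ge\frac{\operatorname{avg}[(\bar b-b_i)\psi(\bar b)]}{\bar b^2}=0 .$$

Thus $H_j(1+\omega_j)\le(1+\omega'_j)^2$, and the first claim of Lemma 1 gives (12).

*Case (a).* Put $d_j=|\sqrt{\omega_j}h_j-\sigma_j|$ on $S$ and $d_j=(\sqrt{\omega_j}|h_j|-1)_+$ off $S$. Then

$$\sum_j\sqrt{\omega_j}h_ju_j\le\sum_jd_j|u_j|+\Gamma(u).$$

We have $Ed_j^2=D_{\iota(j)}(\omega_j)$, where $\iota$ is the indicator of $S$. By (6),

$$\sum_jf_{\iota(j)}(\mu)\le2(1-\theta-\varepsilon/4)\,m\mu(1+\mu).$$

Lemma 1, (4) and Cauchy–Schwarz now give

$$\Big(\sum_jf_{\iota(j)}(\omega'_j)\Big)^{1/2}\le\sqrt{2(1-\theta-\varepsilon/4)\,m\mu(1+\mu)}+\sqrt{2\theta}\,\|y-\mu\mathbf 1\|_2\le\sqrt{(2-\varepsilon/2)Q'}. \tag{13}$$

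This is the step at which the design costs $2\theta m=n/K$ rows. Applying Cauchy–Schwarz with the weights $H_j$ and using (11)-(13), we obtain

$$E\max_{u\in\mathcal U}\sum_j\sqrt{\omega_j}h_ju_j\le(1+o(1))\sqrt{2-\varepsilon/2}\;\gamma Q+s/\ell. \tag{14}$$

Since $D_1\ge1$, we also have $\sum_{j\in S}H_j\le2Q'$.

*Case (b).* Here $\mu\le c_0/\ln(en/m)$, so $nf_0(\mu)\le e^{-1/(2c_0)}m\mu(1+\mu)$. As in (13),

$$\sum_jf_0(\omega_j')\le(2\theta+e^{-1/(2c_0)})Q'.$$

Next, $\sqrt{\chi_i}\le\sqrt{1+y_i}+(1+y_i)/\sqrt\ell$. The power mean inequality gives

$$H_j\le(\operatorname{avg}\sqrt{\chi_i})^2\le2(1+\omega_j')+2(1+\omega'_j)^2/\ell .$$

For any $S$ of size $k=c_0s\le c_0Q'$, (4) yields $\sum_S(1+\omega_j')^2\le(2\sqrt k+\sqrt{2Q'})^2\le6Q'$. Therefore

$$\sum_{j\in S}H_j\le(2\sqrt{6c_0}+12/\ell)Q'\le6\sqrt{c_0}\,Q'\le2Q'.$$

By (8), with $S$ attaining $\Gamma(u)$,

$$\sum_j\sqrt{\omega_j}h_ju_j\le\sum_j(\sqrt{\omega_j}|h_j|-1)_+|u_j|+2\|u_S\|_1+s/\ell .$$

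Weighted Cauchy–Schwarz on the first two terms, together with (7), again gives (14).

In both cases, take any $u\in\mathcal U$. By (8) and (11),

$$s/5\le\|u_S\|_1\le(1+o(1))\sqrt2\,\gamma Q.$$

Hence $\gamma Q\ge s/8$, and (10) and (14) imply (9). ■

### D. The Single-Scale Analysis

We use Gordon's inequality [13] in the following form. Let $X,Y$ be centered Gaussian processes on a finite set $\mathcal U\times\mathcal Z$, with mean squared increments $d_X^2,d_Y^2$ between $(u,z)$ and $(u',z')$. If $d_X\ge d_Y$ whenever $u=u'$, and $d_X\le d_Y$ whenever $u\ne u'$, then

$$E\min_u\max_zX\ge E\min_u\max_zY.$$

The next lemma lets us pass from phases to Gaussians.

**Lemma 3.** *Let $X_{u,z}=\sum_e\langle c_e(u,z),\xi_e\rangle$ on a finite set $\mathcal U\times\mathcal Z$, with finitely many independent $\xi_e$, uniform on the circle of radius $\sqrt2$. Suppose $|c_e|\le b$ and $\sum_e|c_e|^2\le V$ everywhere. For $0<\beta\le1/b$, replacing the $\xi_e$ by standard Gaussian vectors in $\mathbb R^2$ changes $E\min_u\max_zX$ by at most*

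$$C\big(\beta^{-1}\ln(|\mathcal U||\mathcal Z|)+\beta^2bV\big).$$

Proof. Put $Z_u=\sum_ze^{\beta X_{u,z}}$ and $F=-\beta^{-1}\ln\sum_uZ_u^{-1}$. Then $F$ is within $\beta^{-1}\ln(|\mathcal U||\mathcal Z|)$ of the min-max. Consider the probability measure

$$\nu(u,z)=\frac{Z_u^{-1}}{\sum_{u'}Z_{u'}^{-1}}\cdot\frac{e^{\beta X_{u,z}}}{Z_u}.$$

By differentiation and Hölder's inequality, the third derivative of $F$ in $\xi_e$ has norm at most $C\beta^2\nu(|c_e|^3)$. Let $\nu^e$ be the measure at $\xi_e=0$. Since $\beta b\le1$, the ratio $\nu/\nu^e$ lies between $e^{-4|\xi_e|}$ and $e^{4|\xi_e|}$.

Now make each $\xi_e$ Gaussian independently with probability $\tau$. Then $\frac d{d\tau}EF$ is the sum over $e$ of the change in $EF$ caused by switching the law of $\xi_e$. The two laws have the same first and second moments. Taylor expansion at $\xi_e=0$ therefore bounds the $e$-th change by

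$$C\beta^2E\nu^e(|c_e|^3)\le C'\beta^2E\nu(|c_e|^3),$$

where we used that $\nu^e$ is independent of $\xi_e$. The sum over $e$ is at most $C'\beta^2bV$. Integrate over $\tau\in[0,1]$. ■

For $b\in\mathbb C^m$ define the norm

$$\|b\|_{(s)}=\max\{\langle z,b\rangle:\|z\|_\infty\le\ell^2,\ \|z\|_2\le\ell^2\sqrt s\}.$$

**Proposition 1.** *In either case, with probability at least $1-n^{-5}$, every $x\in\mathbb R^n$ with*

$$\|x\|_1=s,\qquad\Gamma(x)\le0,\qquad\sum_{j:|x_j|>\Lambda}|x_j|\le s/\ell^8 \tag{15}$$

*satisfies $\|\Phi x\|_{(s)}\ge s/\ell^3$.*

Proof. *Step 1: rounding.* Let $\eta=\ell^{-12}$. Round the coordinates of $x$, independently and without bias, to adjacent multiples of $\eta$, and call the result $\tilde x$. No sign is reversed, and coordinate $j$ has variance at most $\eta|x_j|$.

Let $(S,\sigma)$ attain $\Gamma(x)$. The changes in $\|x\|_1$ and in $\Gamma_{S,\sigma}(x)$ have second moments at most $\eta s$, and $E\|\Phi(\tilde x-x)\|_2^2\le2\eta s$. So for some rounding all three changes are at most $3\sqrt{\eta s}$. In particular,

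$$\|\Phi(\tilde x-x)\|_{(s)}\le3s/\ell^4.$$

Write $\tilde x=x'+u$, where the *head* $x'$ is the part on $\{j:|x_j|>\Lambda\}$. The vectors $x',u\in\eta\mathbb Z^n$ have disjoint supports and satisfy

$$\|x'\|_1\le s,\quad\|x'\|_0\le\frac s{\Lambda\ell^8},\quad\|u\|_\infty\le2\Lambda,\quad\frac s2\le\|u\|_1\le2s,\quad\Gamma(u)\le\frac s\ell .$$

Call any such pair *admissible*. There are at most $\exp(Cs\ell^{13})$ admissible pairs and at most $\exp(Cs/(\Lambda\ell^7))$ heads. From these bounds, (8) and $k\le2s$, we get

$$s/50\le\|u\|_2^2\le4\Lambda s.$$

It suffices to prove $\|\Phi(x'+u)\|_{(s)}\ge cs/\ell^2$ for all admissible pairs.

*Step 2: light rows.* Let $\kappa=\ell^{-18}$ and $w=Au^2$. Call row $i$ *light* if $w_i<\kappa$. Suppose the light rows carry total weight at least $s/\ell^2$. Choose a set $I$ of them with $s/\ell^2\le\sum_Iw_i\le2s/\ell^2$. Taking $|z_i|=\sqrt{w_i}$ on $I$ gives

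$$\|\Phi(x'+u)\|_{(s)}\ge\sum_{i\in I}\sqrt{w_i}\,|Y_i|,\qquad Y_i=(\Phi(x'+u))_i .$$

The $Y_i$ are independent, with $E|Y_i|^2\ge2w_i$ and $E|Y_i|^4\le2(E|Y_i|^2)^2$. By Paley–Zygmund, $\Pr(|Y_i|\ge\sqrt{w_i})\ge1/8$.

Since all the weights are below $\kappa$, Chernoff's bound shows that the sum is at least $s/(16\ell^2)$, except with probability $\exp(-cs\ell^{16})$. A union bound settles all pairs of this kind.

*Step 3: few profiles remain.* Every remaining $u$ has a row with $\kappa\le w_i\le4\Lambda s/K$. So from now on $s\ge K^{1-o(1)}$.

Sample $\lceil s/\sqrt K\rceil$ columns of $A$ independently, with probabilities $u_j^2/\|u\|_2^2$. Let $\hat w$ be their average multiplied by $\|u\|_2^2$. Then $E\hat w=w$, and each column of $A$ has squared norm $1/K$. Hence some outcome satisfies

$$\|\hat w-w\|_2^2\le sK^{-1/2+o(1)}.$$

Fix one such outcome for each $u$, and put $T=\{i:\hat w_i\ge\kappa/2\}$ and $\bar w=\hat w\mathbf 1_T$. Then $|T|\le8\Lambda s/\kappa$. A row outside $T$ that is not light has $w_i\le4(w_i-\hat w_i)^2/\kappa$. Therefore

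$$\sum_{i\in T}|w_i-\bar w_i|\le sK^{-1/5},\qquad\|w-\bar w\|_1\le3s/\ell^2. \tag{16}$$

The vector $\bar w$ is determined by the sampled columns and by $\|u\|_2^2\in\eta^2\mathbb Z$. So it takes at most $\exp(sK^{-1/2+o(1)})$ values.

*Step 4: comparison.* Fix $x'$ and $\bar w$. Let $\mathcal U$ be the set of remaining $u$ that are admissible with $x'$ and were assigned $\bar w$. This set is deterministic, and we may assume it is non-empty. Take $v$ from Lemma 2, applied to $\bar w$ and $\mathcal U$, and put $\omega^+=A^Tv+K^{-1/3}\mathbf 1$.

Let $\mathcal Z_0$ consist of the $z$ supported on $T$, with coordinates in $K^{-1}\mathbb Z^2$, that satisfy

$$\|z\|_\infty\le\ell^2,\qquad\|z\|_2\le\ell^2\sqrt s,\qquad A^T|z|^2\le\omega^+ .$$

Condition on the columns in the support of $x'$, and define

$$\mathcal Z=\{z\in\mathcal Z_0:\langle z,\Phi x'\rangle\ge0\},\qquad F=\min_{u\in\mathcal U}\max_{z\in\mathcal Z}\langle z,\Phi u\rangle .$$

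Then $F\le\|\Phi(x'+u)\|_{(s)}$ for all $u\in\mathcal U$. The vectors $\Phi u$ involve only unconditioned columns, and $\ln(|\mathcal U||\mathcal Z|)\le sK^{o(1)}$. We show that $EF\ge cs$.

Apply Lemma 3 with $b=2\Lambda\ell^2/\sqrt K$, $V=4\Lambda\ell^4s$ and $\beta=K^{1/6}$. At a cost of $o(s)$, we may replace $\langle z,\Phi u\rangle$ by its Gaussian version $X_{u,z}$. Its increments are

$$d_X^2=\sum_{i,j}A_{ij}|u_jz_i-u_j'z_i'|^2.$$

We compare $X$ with

$$Y_{u,z}=\sum_i\sqrt{\bar w_i}\,\langle z_i,g_i\rangle+\sum_j\sqrt{\omega_j^+}\,h_ju_j ,$$

where the $g_i$ are independent standard Gaussian vectors in $\mathbb R^2$. For scalars $u,u'$ and $z,z'\in\mathbb R^2$,

$$\begin{aligned}2|uz-u'z'|^2={}&|z-z'|^2(u^2+u'^2)+(u-u')^2(|z|^2+|z'|^2)\\&+(|z|^2-|z'|^2)(u^2-u'^2)-|z-z'|^2(u-u')^2 .\end{aligned}$$

Sum this identity against $A_{ij}$, drop the last term, and use (16). We obtain $d_X^2\le d_Y^2+\Delta$, where $\Delta=5\ell^4sK^{-1/5}$. When $u=u'$, (16) also gives $d_X^2\ge d_Y^2-\Delta$.

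Add to $X$ independent $N(0,\Delta)$ variables indexed by $(u,z)$, and add to $Y$ independent $N(0,2\Delta)$ variables indexed by $u$. Gordon's hypotheses now hold. The added variables change the expected min-max by at most $C\sqrt{\Delta\ln(2|\mathcal U||\mathcal Z|)}=o(s)$. Thus

$$EF\ge E\max_{z\in\mathcal Z}\sum_i\sqrt{\bar w_i}\langle z_i,g_i\rangle-E\max_{u\in\mathcal U}\sum_j\sqrt{\omega^+_j}h_ju_j-o(s). \tag{17}$$

In the second term, replacing $\omega^+$ by $A^Tv$ costs at most $2sK^{-1/6}E\|h\|_\infty=o(s)$.

In the first term, note that $\mathcal Z_0=\mathcal Z\cup(-\mathcal Z)$. The maxima over $\mathcal Z$ and $-\mathcal Z$ have the same law, and by the Gaussian Poincaré inequality their variance is at most $4\Lambda\ell^4s$. So we may replace $\mathcal Z$ by $\mathcal Z_0$ at a cost of $o(s)$.

For $i\in T$, take $z_i=\sqrt{v_i/2}\,g_i\mathbf 1\{|g_i|\le\ell\}$ and round both coordinates toward zero. The two norm constraints hold, $|z_i|^2\le\ell^3$, and $E|z_i|^2\le v_i$. By Hoeffding's inequality, $z\in\mathcal Z_0$ except with probability $n\exp(-2K^{1/3}/\ell^6)$. On the exceptional event use $z=0$.

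Since $E\langle z_i,g_i\rangle\ge\sqrt{2v_i}-C/K$ and $\sum_i\sqrt{\bar w_i}\le sK^{o(1)}$, the first term of (17) is at least $\sqrt2\sum_i\sqrt{\bar w_iv_i}-o(s)$. Lemma 2 now gives $EF\ge cs$.

*Step 5: concentration.* As a function of the angles, $F$ has squared Lipschitz constant at most $8\Lambda\ell^4s$. A uniform angle is a Lipschitz image of a Gaussian variable. Gaussian concentration [19] therefore gives

$$\Pr(F<EF/2)\le\exp\big(-cs/(\Lambda\ell^4)\big).$$

This beats the number of heads times the number of vectors $\bar w$. Since $s\ge K^{1-o(1)}$, the total failure probability is below $n^{-5}$. ■

### E. The Multi-Scale Analysis

It remains to verify the last condition in (15) for kernel vectors. We assume $2\theta\le2-\varepsilon$, which holds in both cases.

**Lemma 4.** *With probability at least $1-n^{-5}$, the following holds for all $1\le s\le d\le m$ with $d$ an integer. If $\|u\|_1\le B$ and $\|u\|_\infty\le B/d$, then*

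$$\|\Phi u\|_{(s)}\le C\ell^{5/2}B(s/d)^{1/4}.$$

Proof. By scaling and convexity, it suffices to take $B=d$ and $u\in\{0,\pm1\}^n$ with $d$ non-zeros. Let $w=Au^2$ and write $|(\Phi u)_i|=\sqrt{w_i}\rho_i$, with $\rho_i=0$ if $w_i=0$. The $\rho_i$ are independent and uniformly subgaussian.

Put $\rho_i'=\rho_i\mathbf 1\{\rho_i^2>C\ell\}$. For $C$ large, $Ee^{c\rho_i'^2}\le1+1/n$. So $\sum_i\rho_i'^2\le Cd\ell$, except with probability $n^{-10d}$. A union bound makes this hold for all $d$ and $u$.

For $z$ as in the definition of $\|\cdot\|_{(s)}$, (4) gives

$$\sum_iw_i|z_i|^2\le\frac dm\|z\|_2^2+\sqrt{2d}\,\|z\|_4^2\le3\ell^4\sqrt{sd}.$$

Hence

$$\langle z,\Phi u\rangle\le\sqrt{Cd\ell}\,\Big(\|z\|_2+\Big(\sum_iw_i|z_i|^2\Big)^{1/2}\Big)\le C\ell^{5/2}d^{3/4}s^{1/4}.\qquad■$$

Let $L=\lceil\ell^{24}\rceil$ and $d_a=L^{\lfloor\log_Lm\rfloor-a}$ for $a\ge1$. Let $N_a(x)$ be the sum of the $\lfloor d_a\rfloor$ largest magnitudes of $x$, and let $N_0(x)=\|x\|_1$.

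**Lemma 5.** *With probability at least $1-n^{-4}$, every real $x\in\ker\Phi$ satisfies $N_a(x)\le2^{1-a}\|x\|_1$ for all $a\ge0$.*

Proof. Assume the conclusion of Lemma 4. Assume also that of Proposition 1 in case (b), for every $k=d_a\ge1$ with $a\ge2$. There are at most $\ell$ such values.

For $x\ne0$, let $a$ maximize $2^aN_a(x)$. If $a\le1$ we are done. Otherwise take $k=d_a$ and $s=k/c_0$. Let $x^\circ$ consist of the $d_{a-1}$ largest coordinates of $x$, and scale $x$ so that $\|x^\circ\|_1=s$.

Since $N_{a-1}\le2N_a$, we have $\Gamma(x^\circ)\le0$. At most $s/\Lambda\le d_{a+b}$ coordinates of $x^\circ$ exceed $\Lambda$ in magnitude, where $b=\lfloor\log_L(c_0\Lambda)\rfloor$. Their mass is at most $2^{-b}s\le s/\ell^8$, because $b$ has order $\sqrt\ell/\ln\ell$. Proposition 1 gives

$$\|\Phi x^\circ\|_{(s)}\ge s/\ell^3.$$

Split the other coordinates, in decreasing order of magnitude, at the ranks $d_{a-2},\dots,d_1$. For $1\le e\le a-1$, the $e$-th piece has $\ell_1$ norm at most $2^{e+1}s$ and entries at most $2^es/d_{a-e}$. By Lemma 4,

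$$\|\Phi(x-x^\circ)\|_{(s)}\le C\ell^{5/2}s\sum_{e\ge1}2^eL^{-e/4}\le Cs\ell^{-7/2}.$$

This contradicts $\Phi x=0$. ■

*Proof of Theorem 1.* Use case (a) for part (a). Use case (b), with the largest permitted $k$, for part (b). Assume the conclusions of Proposition 1 and Lemma 5.

If BP fails, some real $x\in\ker\Phi$ has $\|x\|_1=s$ and $\Gamma(x)\le0$. At most $s/\Lambda\le Cm/\Lambda$ of its coordinates exceed $\Lambda$ in magnitude. This number is at most $d_b$ for $b=\lfloor\log_L(\Lambda/C)\rfloor-1$. By Lemma 5, their mass is at most $2^{1-b}s\le s/\ell^8$. Proposition 1 then gives $\Phi x\ne0$, a contradiction. ■

## III. Tightness Results

For a prime power $q$, the points and lines of the projective space $PG(3,q)$ form a BIBD with

$$m=(q+1)(q^2+1),\qquad n=(q^2+1)(q^2+q+1),\qquad K=q+1,\qquad\lambda=1 .$$

Here $\theta\to1/2$. Taking every line twice gives a BIBD with $\lambda=2$, $\theta<1$ and $\theta\to1$. We first show that both the complex entries and the constant $2$ in Theorem 1 are needed.

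**Proposition 2.** *Every real matrix supported on the pattern of $PG(3,q)$ has a non-zero real kernel vector with $O(m^{2/3})$ non-zeros. The same holds for every complex matrix supported on the doubled pattern.*

Proof. Put $N=q^2+q+1$. Two planes contain $2N-1$ lines and only $2N-q-1$ points. In the first case the corresponding columns outnumber their real equations. In the second case both numbers double. ■

Splitting such a kernel vector in two gives distinct $O(m^{2/3})$-sparse signals with equal samples, so no decoder can recover both.

We next show that (5) is exact in the worst case. Besides $PG(3,q)$, we use the *repeated plane*. For a fixed $\theta_0\in(0,1)$, it consists of $\lfloor2\theta_0(q+1)\rfloor$ copies of every line of the projective plane $PG(2,q)$. For this BIBD, $\theta\to\theta_0$.

**Theorem 2.** *Consider a sequence of BIBDs with $m\to\infty$, $\theta\le1$ and $n\ge m^{1+\Omega(1)}$. Put $R=\ln(n/m)$ and fix $\varepsilon>0$.*

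*(a) On each fixed real signal with at least $(1+\varepsilon)m/R$ non-zeros, BP fails with probability tending to one.*

*(b) For $PG(3,q)$, with $\theta_0=1/2$, and for the repeated plane, there is a set $S$ with $|S|\le(1-\theta_0+\varepsilon)m/R$ such that, on each fixed real signal with support $S$, BP fails with probability tending to one.*

Proof. If a signal with signs $\sigma$ on $S$ solves (1), linear programming duality gives a *certificate* $z\in\mathbb C^m$ with

$$(\Phi^*z)_S=\sigma,\qquad\|\Phi^*z\|_\infty\le1.$$

A certificate for $S$ is also one for each subset of $S$. So we may assume that $k=|S|$ has order $m/\ell$. Fix small $\alpha,\tau>0$. Constants below may depend on them and on the sequence.

*Step 1: certificates are short.* We claim that, with probability tending to one, $\|\Phi^*z\|_\infty\le1$ implies

$$\sum_i\min(|z_i|^2,\ell^4)\le(1+\alpha)\frac m{2R}. \tag{18}$$

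The real matrix $\Phi\Phi^*$ has mean $(n/m)I$ and is a sum of independent positive semidefinite matrices of norm $2$. By the matrix Chernoff bound [20], its least eigenvalue is at least $n/(2m)$, except with probability $2me^{-cn/m}$. On that event, $\|\Phi^*z\|_\infty\le1$ implies $\|z\|_2^2\le2m$.

Rounding $z$ to the grid $n^{-2}\mathbb Z^{2m}$ changes $\|\Phi^*z\|_\infty$ and the sum in (18) by $o(1)$. There are at most $\exp(Cm\ell)$ relevant grid points.

Fix a grid point $z$ whose sum is at least $(1+\alpha/2)m/(2R)$. Shrink its coordinates by factors in $[0,1]$ to obtain $z'$ with $\|z'\|_\infty\le\ell^2$ and $\|z'\|_2^2=(1+\alpha/2)m/(2R)$. By (4), all but $O(m\ell^5)=o(n)$ columns satisfy

$$\operatorname{Var}(\Phi^*z')_j=(A^T|z'|^2)_j\ge\frac{1+\alpha/3}{2R}.$$

Each $(\Phi^*z')_j$ is a sum of independent symmetric terms bounded by $\ell^2\sqrt{2/K}$.

Kolmogorov's lower exponential bound [19, Lemma 8.1] applies to a sum of independent centered terms bounded by $b$, with variance $V$. It states that the sum exceeds $t\sqrt V$ with probability at least $e^{-(1+o(1))t^2/2}$, provided $t\to\infty$ and $tb/\sqrt V\to0$. The contraction principle [19, Theorem 4.4] states that shrinking independent symmetric summands at most doubles a two-sided tail probability.

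Hence, for a small fixed $\alpha'>0$, each of these columns satisfies

$$\Pr\big(|(\Phi^*z)_j|>1+\alpha'\big)\ge\tfrac12e^{-(1-\alpha')R}.$$

The columns are independent. So the probability that none exceeds $1+\alpha'$ is at most $\exp(-cm(n/m)^{\alpha'})$. A union bound over the grid proves (18).

*Step 2: certificates are long.* Let $G=\Phi_S^*\Phi_S+\tau I$. For a set $J$ of rows, let $V_J=\{u\in\mathbb R^S:(\Phi u)_J=0\}$. This subspace has codimension at most $2|J|$. For a certificate $z$ and $u\in V_J$,

$$\langle\sigma,u\rangle=\langle z,\Phi u\rangle\le\|z_{J^c}\|_2\sqrt{u^TGu}.$$

Thus $\|z_{J^c}\|_2^2\ge\sigma^TG_J\sigma$, where $G_J=G^{-1/2}\Pi G^{-1/2}$ and $\Pi$ projects onto $G^{1/2}V_J$. We have $\|G_J\|\le1/\tau$ and $\operatorname{tr}G_J\ge\operatorname{tr}G^{-1}-2|J|/\tau$.

The law of $\Phi$ is invariant under sign changes of its columns. We may therefore take $\sigma$ uniform and independent of $\Phi$. The Hanson–Wright inequality [21] gives

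$$\Pr(\sigma^TG_J\sigma<\operatorname{tr}G_J-\alpha k)\le2e^{-ck}.$$

This survives a union bound over all $J$ with $|J|\le m/\ell^4$. By (18), the set $J=\{i:|z_i|>\ell^2\}$ is among them. Consequently, with probability tending to one, a certificate can exist only if

$$\operatorname{tr}G^{-1}\le(1+\alpha)\frac m{2R}+2\alpha k. \tag{19}$$

*Step 3: the trace.* Since $\operatorname{tr}G=(2+\tau)k$, we have $\operatorname{tr}G^{-1}\ge k/(2+\tau)$. For $k=\lceil(1+\varepsilon)m/R\rceil$ and small $\alpha,\tau$, this violates (19). This proves (a).

For (b), in $PG(3,q)$ take $b$ planes through a common line, and let $S$ consist of their other lines. In the repeated plane, let $S$ consist of all copies of $b$ lines through a common point. Choose the largest $b$ with $k\le(1-\theta_0+\varepsilon)m/R$. Then $b$ has order $q/\ln q$, so the choice is possible and $k\sim(1-\theta_0+\varepsilon)m/R$.

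Delete the rows of the common line or point. This changes $G$ by a matrix of rank $O(q)$, and so changes $\operatorname{tr}G^{-1}$ by $o(k)$. Now $\Phi_S$ splits into $b$ independent, identically distributed components $\Psi$. Each has column degree $q$ and row degree $(2\theta_0+o(1))q$.

Expand $E\operatorname{tr}(\Psi^*\Psi/2)^a$ over closed walks of length $2a$ in the incidence graph. There are three kinds of walks.

- Walks that use some incidence exactly once contribute zero.
- Walks with at most $a$ distinct vertices number $O(q^{a-1})$ per starting column, and are negligible.
- Each remaining walk traverses a tree twice. A tree shape with $i$ rows occurs $(1+o(1))q^i(2\theta_0q)^{a-i}$ times per starting column and has weight $2^i(2K)^{-a}$. Its limiting contribution is $\theta_0^{a-i}$.

These are the moments of the Marchenko–Pastur law $\nu$ of ratio $\theta_0$, for which $\int x^{-1}d\nu=1/(1-\theta_0)$ [22]. Averaging over the $b\to\infty$ components, we get

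$$k^{-1}\operatorname{tr}G^{-1}\to\int\frac{d\nu(x)}{2x+\tau}$$

in probability. As $\tau\to0$, this limit tends to $1/(2(1-\theta_0))$. So (19) again fails for small $\alpha$ and $\tau$. ■

Combining (5), Proposition 2 and Theorem 2 gives the sparsity up to which BP recovers each fixed real signal, whatever its support.

| Base matrix | Non-zero entries | Sparsity |
|---|---|---|
| Any BIBD with $\theta\to0$ and $n\ge m^{1+\Omega(1)}$ | random phases | $(1+o(1))\,m/\ln(n/m)$ |
| Repeated plane | random phases | $(1-\theta_0+o(1))\,m/\ln(n/m)$ |
| $PG(3,q)$ | random phases | $(1/2+o(1))\,m/\ln(n/m)$ |
| $PG(3,q)$ | any real numbers | $O(m^{2/3})$ |
| Doubled $PG(3,q)$ | any complex numbers | $O(m^{2/3})$ |

The first row is also the threshold of a Gaussian matrix with $2m$ real rows [3].

## IV. Conclusion

We showed that a CRISP matrix with uniform phases, on any large BIBD with $n/K\le(2-\varepsilon)m$, is worth at least $2m-n/K-o(m)$ Gaussian equations for the recovery of a fixed real signal by BP. It also attains the optimal order of sparsity for all real signals at once. Repeated planes and $PG(3,q)$ show that the loss of $n/K$ equations can occur in full.

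The results are asymptotic and noiseless, and the proof does not give a practical value of $m_0$. Our examples with $\theta$ close to $1$ use repeated blocks. Whether the constant $2$ is also sharp among designs with $\lambda=1$ is left open.
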